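# Active sensing without a clock, memory, or velocity sensor in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a damped point mass in $\mathbb R^n$ whose only measurement is the time derivative of a known scalar scene. For $n=1$ and a quadratic scene, Biswas, Sontag and Cowan stabilized a small limit cycle using periodic forcing and an added velocity sensor. We determine how much of this equipment is needed when the scene is real-analytic on $\mathbb R^n$. If the scene has constant slope in some direction, no output feedback makes a periodic motion attractive. Otherwise, for $n\ge2$, a smooth static function of the single measurement produces a locally exponentially stable limit cycle. The cycle can be arbitrarily close to any target, with arbitrarily small force and an arbitrarily large local convergence rate. For $n=1$, no static time-invariant law produces a periodic orbit, and one controller state suffices. The static laws are tailored to the scene and may be very steep.

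## I. Introduction

Many receptors report how a stimulus changes and fall silent when it is steady. An animal that relies on them learns nothing about its position while at rest, so it must move in order to stay in place. Weakly electric fish holding station in a refuge are a standard example, and their sensing movements are themselves regulated by feedback [1], [2].

Kunapareddy and Cowan [3] modeled this behavior by a mass-damper system that measures the rate of change of a scene. No output feedback stabilizes an equilibrium of this system [4], [5]. Biswas, Sontag and Cowan [5] showed that a small limit cycle can be stabilized instead, for one degree of freedom and a quadratic scene. Their controller uses a clock, which generates a sinusoid, and a second sensor, which measures velocity. Mordad et al. [6] extended the analysis and implemented the controller on a robot, keeping both ingredients. This leaves open whether the sensorimotor loop alone can generate the sensing movements and stabilize them.

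In this paper, we show that it can, except in the dimension treated in [5]. We state the model in $\mathbb R^n$ (Section II) and give four obstructions (Section III). We then construct a static law that produces a straight stroke (Section IV), and modify it on a narrow band of sensor values so that it nearly erases all infinitesimal perturbations (Section V). Closing the stroke into a cycle yields the least number of controller states for every real-analytic scene on $\mathbb R^n$ (Section VI).

## II. System definition

Let $s$ be a smooth ($C^\infty$) scene with gradient $\gamma$ and Hessian $H$. The position and velocity $\xi=(x,z)\in\mathbb R^n\times\mathbb R^n$ obey

$$\dot x=z,\qquad \dot z=-z+u,\qquad y=h(\xi):=\gamma(x)\cdot z. \tag{1}$$

The output $y=\frac d{dt}s(x)$ is a scalar in every dimension. The most general feedback we consider is

$$\dot q=g(q,y,z,t),\qquad u=k(q,y,z,t),\qquad q\in\mathbb R^m, \tag{2}$$

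with $g,k$ locally Lipschitz. It is *clockless* if it does not depend on $t$. A *reflex* is a law $u=k(y)$.

Periodic orbits are understood to be nonconstant. An orbit of period $T$ has *rate at least* $\rho$ if its nontrivial Floquet multipliers have modulus at most $e^{-\rho T}$.

**Definition 2.1.** The scene is *degenerate* on an open set if $\gamma(x)\cdot v$ is constant there for some $v\ne0$.

Write $f(\xi,u)=(z,u-z)$. Along solutions,

$$\dot y=\Phi(\xi,u):=z^\top Hz+\gamma\cdot(u-z). \tag{3}$$

An *arc* is a solution segment with a piecewise smooth input. It is *rising* or *falling* if $\dot y$ is, respectively, positive or negative, and bounded away from zero. Such an arc defines a reflex on the levels that it sweeps, by $k(y(t))=u(t)$. As in the control of walking robots [7], we use the monotone variable in place of time. Nearby closed-loop solutions satisfy

$$\frac{d\xi}{dy}=\frac{f(\xi,k(y))}{\Phi(\xi,k(y))}, \tag{4}$$

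which defines a smooth *passage map* between two level sets of $h$. Its derivative transports vectors $\tilde\xi=(\tilde x,\tilde z)$ in the $(2n-1)$-dimensional spaces $V_\xi=\ker dh(\xi)$ according to

$$\dot{\tilde x}=\tilde z-\lambda z,\qquad \dot{\tilde z}=-\tilde z-\lambda\dot z,\qquad \lambda=\frac{\ell_u(\tilde\xi)}{\Phi(\xi,u)}. \tag{5}$$

Here $\ell_U$ is the restriction of $\partial_\xi\Phi(\xi,U)$ to $V_\xi$:

$$\ell_U(\tilde\xi)=D^3s(\tilde x,z,z)+2z^\top H\tilde z+U^\top H\tilde x. \tag{6}$$

**Remark 2.2.** Let $k_j\to k$ in $L^1$, with the $k_j$ uniformly bounded. Suppose that $\Phi(\xi,k_j(y))$ keeps the sign of $\dot y$ and is uniformly bounded away from zero for $\xi$ within a fixed distance of the arc's point $\xi(y)$. Gronwall's inequality, applied to (4) and its variational equation, shows that nearby solutions and passage times converge uniformly, and that the passage maps converge in $C^1$.

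## III. Impossibility results

**Proposition 3.1.** Let $s$ be smooth on $\mathbb R^n$.

1. If $s$ is degenerate on $\mathbb R^n$, no feedback (2) makes a periodic motion of (1) locally attractive, even orbitally.
2. If $n=1$, no law $u=k(y,z)$ of the form (2) produces a periodic orbit.
3. Under a clockless feedback (2), there is no bounded subset of $\mathbb R^{2n+m}$ in which every solution eventually remains.
4. If a reflex with Lipschitz constant $K$ produces a periodic orbit, then $K\max_t|\gamma(x(t))|\ge1$ on that orbit.

*Proof.* 1. If $\gamma\cdot v$ is constant, then $Hv=0$, so $\gamma(x+\theta v)=\gamma(x)$ for all $\theta$. Translation by $\theta v$ therefore maps closed-loop solutions to closed-loop solutions. Small translates of a periodic motion do not approach its orbit.

2. On a periodic orbit, $z$ must change sign in both directions. On the axis $z=0$ we have $\dot z=k(0,0)$, whatever $x$ is. If this number is nonzero, all crossings have the same direction. If it is zero, the axis consists of equilibria and cannot be crossed.

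3. An autonomous, locally Lipschitz system on Euclidean space has an equilibrium if all its solutions exist in forward time and eventually remain in one bounded set [8, Sec. 3.4]. An equilibrium $(x,0,q)$ has $y=0$, so all of $\mathbb R^n\times\{0\}\times\{q\}$ consists of equilibria, as observed in [4]. This set is unbounded, a contradiction.

4. Over one period,
$$\int|z|^2=\int z\cdot\big(k(y)-k(0)\big)\le K\max|\gamma|\int|z|^2. \qquad\blacksquare$$

Thus the most one can ask of a reflex is stability that is not global, for a nondegenerate scene, in dimension at least two.

## IV. A reflexive active sensing strategy

Let $s$ be smooth near $x_0$. We make two assumptions.

- **(A1)** The level set through $x_0$ is curved: $\gamma(x_0)\ne0$, and $d^\top H(x_0)d\ne0$ for some unit vector $d\perp\gamma(x_0)$.
- **(A2)** The scene is not degenerate on any nonempty open subset of its domain.

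Assumption (A1) forces $n\ge2$. For $n\ge2$, both assumptions hold at every $x_0\neq0$ for $s=|x|^2/2$ and for the range $s=|x|$.

**Theorem 1.** *Assume (A1) and (A2). For all $\varepsilon,\rho>0$ there is a smooth $k:\mathbb R\to\mathbb R^n$ with $\sup|k|<\varepsilon$ such that (1) with $u=k(y)$ has a periodic orbit of rate at least $\rho$ on which $|x-x_0|<\varepsilon$ and $|z|<\varepsilon$.*

The orbit consists of a stroke tangent to a level set of $s$, followed by a slow drift back along a detour. The difficulty is that every intermediate value of $y$ occurs on both the rise and the fall, and a reflex must apply the same force each time. We will find forces that nearly stop the rise of $y$ but let its fall proceed. The proof is completed in Section VI-A.

### A. Geometry

Replacing $s$ by $-s$ and $k(y)$ by $k(-y)$ if necessary, assume $d^\top H(x_0)d>0$. Choose a neighborhood $N\subset\{|x-x_0|<\varepsilon\}$ of $x_0$ on which $S=s-s(x_0)$ is the first coordinate of a chart onto $(-\sigma,\sigma)\times(\text{a ball})$.

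Put $\varphi(r)=\gamma(x_0+rd)\cdot d$, so that $\varphi(0)=0$. Take $L>0$ so small that the segment $x_0+rd$, $|r|\le L$, lies in $N$, with $0\le S\le\sigma/4$ and $\varphi'>0$ on it. Define $c>0$ and $r_B\in(-L,0)$ by

$$\varphi(-L)=-2c,\qquad \varphi(r_B)=-c/2.$$

Let $x_A=x_0-Ld$ and $x_B=x_0+r_Bd$. Subscripts $A,B$ on $\gamma$ and $H$ denote values at these points. Set

$$\nu=\frac{c\,\gamma_B}{2|\gamma_B|^2},\qquad w=\frac\varepsilon4(d+\nu),\qquad W=d-\nu.$$

As $L\to0$, we have $\nu\to0$ and $\gamma_A\cdot\nu/c\to1/2$. We can therefore fix $L$ so that $|w|<\varepsilon$ and

$$\gamma_B\cdot w=0,\qquad \gamma_B\cdot W=-c,\qquad \gamma_A\cdot w<0,\qquad \gamma_A\cdot W<-c, \tag{7}$$

$$d^\top H_Bw>0,\qquad w^\top H_Bw>0,\qquad 3d^\top H_BW<4d^\top H_Bd. \tag{8}$$

### B. The stroke

For a small amplitude $a>0$, consider the relay

$$k_0(y)=\begin{cases}2ad,&y<-ca,\\ ad,&-ca<y<0,\\ -ad,&y>0.\end{cases}$$

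Start from rest at $x_A$ with force $ad$. The motion stays on the line $x=x_0+rd$, with $y=\varphi(r)v$ and $v=\dot r$. It has four phases. All limits below are as $a\to0$.

*Phase 1 (force $ad$).* On bounded time intervals, $y/a\to-2c(1-e^{-t})$ in $C^1$. This gives a falling arc that reaches $y=-ca$ with $v/a\to1/2$.

*Phase 2 (force $2ad$).* The speed increases toward $2a$. During the first time unit, $y/a\to-2c(2-\frac32e^{-t})$ in $C^1$, so $y$ keeps falling. Afterwards $v>a$. The output must return to $-ca$ before $r=0$, and at its first return $|\varphi(r)|<c$. The mass has then covered a distance bounded below independently of $a$, so $2a-v$ is exponentially small in $1/a$. Hence, at the return, $r\to r_B$ and $\dot y=\varphi'v^2+(2a-v)\varphi>0$.

*Phase 3 (force $ad$).* The speed decreases toward $a$, and $\dot y=\varphi'v^2+(a-v)\varphi>0$ up to and including $r=0$, where $y=0$.

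*Phase 4 (force $-ad$).* The mass stops at $x_C=x_0+r_Cd$, with $0<r_C<2a$. The output is positive inside this phase, with $\dot y>0$ at its start and $\dot y=-a\varphi(r_C)<0$ at its end.

### C. The band used for stabilization

Put
$$\tau=16\,\frac{d^\top H_Bw}{w^\top H_Bw}>0.$$
Let $\Gamma_+$ be the first $2n(2\tau+1)a$ time units of Phase 3. Let $\xi_B$ be its initial state and $I$ its range of levels, an interval of length $O(a^2)$. Let $\Gamma_-$ be the part of Phase 1 with $y\in I$. Uniformly,

$$(x,z/a)\to(x_B,2d)\ \text{ on }\Gamma_+,\qquad (x,z/a)\to(x_A,d/2)\ \text{ on }\Gamma_-. \tag{9}$$

On $\Gamma_-$ it follows that $\Phi(\xi,aU)/a\to\gamma_A\cdot U+c$ and $\Phi(\xi,U)\to\gamma_A\cdot U$, uniformly for bounded $U$. Consider the union of closed balls

$$\mathcal K=\bar B(ad,\delta a)\cup\bar B(aW,\delta a)\cup\bar B(w,\delta).$$

By (7) and $\gamma_A\cdot d=-2c$, we can fix $\delta>0$ so that, for all small $a$,

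$$|U|<\varepsilon\quad\text{and}\quad\Phi(\xi,U)<0\qquad(\xi\in\Gamma_-,\ U\in\mathcal K). \tag{10}$$

Forces in $\mathcal K$ can therefore be used on $I$ without interrupting the fall.

## V. Contraction of the linearized passage map

### A. Brief pauses of the output

Suppose $\gamma(x)\neq0$. A *holding force* at $\xi$ is a $U$ with $\Phi(\xi,U)=0$. Holding forces form a hyperplane, and for each of them $f_U:=f(\xi,U)$ lies in $V_\xi$. A *pause* is a linear map of $V_\xi$ of the form

$$\tilde\xi\mapsto\tilde\xi-\kappa\,\ell_U(\tilde\xi)f_U,\qquad \kappa>0,\quad \kappa\,\ell_U(f_U)\le1, \tag{11}$$

where $U$ is a holding force. Taking $\kappa=-\mu/\ell_U(\tilde\xi)$ shows that a pause can move $\tilde\xi$ to $\tilde\xi+\mu f_U$ whenever

$$\mu\,\ell_U(\tilde\xi)<0\qquad\text{and}\qquad\mu\,\ell_U(\tilde\xi+\mu f_U)\le0. \tag{12}$$

Pauses can be realized with almost no change to the trajectory. The mechanism is the sensitivity of nearly grazing crossings, familiar from impact oscillators [9].

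**Lemma 5.1.** Suppose $\kappa\ell_U(f_U)<1$ in (11), and let $\xi_j\to\xi$. For large $j$ there are rising arcs from $\xi_j$, with constant inputs $U_j\to U$ and durations tending to zero, whose passage derivatives converge to (11).

*Proof.* Put $b=\ell_U(f_U)$ and $\theta=\kappa/(1-\kappa b)$. Adjust $U$ along $\gamma$ to obtain $U_j\to U$ with $\Phi(\xi_j,U_j)=1/j$, and apply $U_j$ for time $\theta/j$. Then $\dot y=1/j+bt+o(1/j)$. Since $1+b\theta=\theta/\kappa>0$, the arc is rising and ends with $\dot y=(\theta/\kappa+o(1))/j$.

The derivative of the fixed-time flow sends a unit vector $\tilde\xi\in V_{\xi_j}$ to $\hat\xi=\tilde\xi+O(1/j)$. Integrating the linearization of (3) gives $dh(\hat\xi)=\theta(\ell_U(\tilde\xi)+o(1))/j$. The passage derivative is $\hat\xi-f\,dh(\hat\xi)/\dot y$, which converges to (11). $\blacksquare$

### B. Every perturbation can be exposed

Call $\tilde\xi\in V_\xi$ *hidden* if $\ell_U(\tilde\xi)=0$ for every holding force $U$. Pauses do not affect hidden vectors.

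**Lemma 5.2.** Assume (A2). Take a rising arc on $[0,t_1]$ with constant input $u_0$ and with $\gamma\neq0$ along it. Let $\tilde\xi(0)\in V_{\xi(0)}$ be nonzero, and let $\eta>0$. There is a rising arc from the same state, with $\sup|u-u_0|<\eta$, along which the solution of (5) is not hidden at some time $t\le t_1$.

*Proof.* Shrink $\eta$ so that all such inputs give rising arcs with $\gamma\ne0$. Suppose that $\tilde\xi(t)$ is hidden for all these inputs and all $t$.

The affine function $U\mapsto\ell_U(\tilde\xi)$ vanishes wherever $\Phi(\xi,U)$ does. It therefore equals $\lambda\Phi(\xi,U)$, with $\lambda$ as in (5). Writing $M=D^3s(\tilde x,\cdot,\cdot)$ and comparing coefficients, we get

$$H\tilde x=\lambda\gamma, \tag{13}$$
$$z^\top Mz+2z^\top H\tilde z-\lambda(z^\top Hz-\gamma\cdot z)=0. \tag{14}$$

By (13), $\lambda$ is continuous. Then $\tilde x$ is $C^1$ by (5), and so $\lambda$ is $C^1$. Differentiating (13) gives
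$$Mz+H\tilde z-2\lambda Hz=\dot\lambda\gamma.$$
Now differentiate (14) and substitute (5). The terms containing $\dot z$ add up to
$$\dot z\cdot(2Mz+2H\tilde z-4\lambda Hz+\lambda\gamma)=(2\dot\lambda+\lambda)\,\gamma\cdot\dot z,$$
and all other terms are continuous in time. At any $t\in(0,t_1)$, we may change the future input so that $\gamma\cdot\dot z$ jumps at $t$. This changes neither $\lambda(t)$ nor $\dot\lambda(t)$, so $2\dot\lambda+\lambda=0$. Thus $\lambda=\lambda_0e^{-t/2}$, where $\lambda_0$ is independent of the input by (13).

Let $\psi=\tilde z+\lambda z$. By (13), $\gamma\cdot\psi=dh(\tilde\xi)=0$. By (5), $\dot\psi=-\psi+\lambda z/2$, so
$$e^{t_1}\psi(t_1)=\psi(0)+\frac{\lambda_0}2\int_0^{t_1}e^{t/2}z\,dt.$$
Add $b(t)\gamma(x(t_1))$ to the original path $x(t)$, where $b\ge0$ is a nonzero, $C^2$-small smooth bump supported in $(0,t_1)$. This preserves $x(t_1)$ and changes the integral by $-\frac12\gamma(x(t_1))\int e^{t/2}b\,dt$. Since $\gamma\cdot\psi(t_1)$ must remain zero, $\lambda_0=0$.

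With $\lambda\equiv0$, equation (5) shows that $\tilde\xi(t_1)$ is nonzero and independent of the input. On the other hand, $x(t_1)$ fills a ball as the input varies. On that ball, $H(x)\tilde x(t_1)=0$ and $\gamma(x)\cdot\tilde z(t_1)=0$. By (A2), both vectors vanish, a contradiction. $\blacksquare$

### C. An exposed perturbation can be removed

The sign conditions (12) prevent us from adding arbitrary multiples of $f_U$. To get around them, we find an excursion from zero back to zero whose intermediate steps satisfy (12) strictly. A large multiple of this excursion can carry any correction we need.

**Lemma 5.3.** For all sufficiently small $a$, the following holds. Let $\xi$ be within $a^2$ of $\Gamma_+$, and let $\tilde\xi\in V_\xi$ not be hidden. The arc from $\xi$ with input $ad$ and duration $2\tau a$ is rising. There are finitely many pauses along it, with forces in the interior of $\mathcal K$, which together with the flow (5) send $\tilde\xi$ to zero.

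*Proof.* *Step 1: the limit $a\to0$.* All limits are uniform in $\xi$. Along the arc, $(x,z/a)\to(x_B,2d)$ by (9). Hence $\Phi(\xi,ad)/a\to c/2$, and the arc is rising.

By (7), $\Phi(\xi,aW)=o(a)$. So each point of the arc has holding forces $aW+o(a)$, which we call *weak*. By (6) and (8), they satisfy

$$\ell_U(f_U)=a^2\big(6d^\top H_BW-8d^\top H_Bd+o(1)\big)<0. \tag{15}$$

For each fixed $w'\perp\gamma_B$ with $|w'-w|<\delta$, there are also holding forces $w'+o(1)$, which we call *strong*. Both kinds lie in the interior of $\mathcal K$.

Write vectors as $(a\alpha,\beta)$. In (5), $\lambda=O(|\alpha|+|\beta|)$. In the time $t/a$, that system therefore converges to $\alpha'=\beta$, $\beta'=0$, on the limiting space $V=\{\gamma_B\cdot\beta=0\}$. Moreover,
$$f_U\to(2d,\bar U),\qquad \ell_U/a\to\bar U^\top H_B\alpha+4d^\top H_B\beta,$$
where $\bar U=0$ for weak forces and $\bar U=w'$ for strong ones.

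*Step 2: an excursion in the limit.* First take $w'=w$. Let $G=2d^\top H_Bw>0$, and for vectors with $\beta=bw$ put $p=w^\top H_B\alpha/G$. Then:

- A weak step of size $\mu$ adds $(\mu,0)$ to $(p,b)$, and its functional is $2Gb$.
- A strong step adds $(\mu,\mu)$, and its functional is $G(p+2b)$.
- Flowing for rescaled time $\tau$ adds $8b$ to $p$.

Starting from the zero vector, take these steps.

| Time $t/a$ | Force | $\mu$ | $(p,b)$ before | $(p,b)$ after |
|---|---|---|---|---|
| $0$ | weak | $4$ | $(0,0)$ | $(4,0)$ |
| $0$ | strong | $-1$ | $(4,0)$ | $(3,-1)$ |
| $\tau$ | strong | $2$ | $(-5,-1)$ | $(-3,1)$ |
| $\tau$ | weak | $-4$ | $(-3,1)$ | $(-7,1)$ |
| $2\tau$ | strong | $-1$ | $(1,1)$ | $(0,0)$ |

The whole vector $(\alpha,\beta)$ returns to zero, because the sizes sum to zero and the two flows add $-\tau w$ and $\tau w$ to $\alpha$. Both inequalities in (12) are strict in rows 2–4, and the first is strict in row 5.

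Choose a basis $w_1,\dots,w_{n-1}$ of $\gamma_B^\perp$ that is close to $w$ and has average $w$. Split each of rows 2 and 3 into $n-1$ equal steps with these forces. The net effect is unchanged, and the strict inequalities persist if the $w_i$ are close enough to $w$.

There are now steps $0,\dots,2n$. Transported back to time zero, the directions of steps $1,\dots,2n-1$ are
$$(2d,w_i),\qquad(2d-\tau w_i,w_i),\qquad(2d,0).$$
Their span contains $(0,w_i)$, $(w_i,0)$ and $(d,0)$. Since $\gamma_B\cdot d\ne0$, they form a basis of $V$.

*Step 3: small positive $a$.* Because $\tilde\xi$ is not hidden, $\ell_U(\tilde\xi)\ne0$ on a dense set of holding forces. Choose the weak force of step 0 in this set. Let $f_j$ and $\ell_j$ be the exact directions and functionals of the steps, transported to $V_\xi$ by (5).

For small $a$, the vectors $f_1,\dots,f_{2n-1}$ form a basis. Keep $\mu_0=4$ and $\mu_{2n}=-1$, and solve $\sum_j\mu_jf_j=0$ for the other sizes. They converge to those of Step 2, so the strict inequalities found there still hold.

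By linearity we may assume $\ell_0(\tilde\xi)<0$. Write $\tilde\xi=-\sum_j\mu_j'f_j$ with $\mu'_0=\mu'_{2n}=0$. Starting from $\tilde\xi$, take steps of sizes $R\mu_j+\mu_j'$. The final vector is zero.

It remains to check (12). At step 0 it holds for every $R>0$, by (15). At steps $1,\dots,2n-1$ it holds for large $R$, as one sees on dividing by $R^2$. The same argument gives the first inequality at step $2n$, where the second is an equality. $\blacksquare$

From now on, fix $a$ small enough for Section IV and Lemma 5.3, with $3a<\min(\varepsilon,L)$. We remove one direction at a time, as in discrete-time nullification by memoryless output feedback [10].

**Proposition 5.4.** There are piecewise smooth laws $k_j:I\to\mathcal K$, with $k_j\to ad$ in $L^1$, such that the closed-loop solutions from $\xi_B$ are rising arcs through $I$. These arcs and their durations converge to those of $\Gamma_+$, and their passage derivatives at $\xi_B$ tend to zero.

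*Proof.* Let $\eta\in(0,\delta a)$ be small. For time $(2n-1)(2\tau+1)a$, every input with $\sup|u-ad|<\eta$ gives a rising arc from $\xi_B$ that stays within $a^2$ of $\Gamma_+$ and has $y\in I$.

We build such an arc together with a list of pauses, treating the pauses for now as instantaneous linear maps. If the accumulated derivative is nonzero, pick a nonzero vector in its range. Lemma 5.2 exposes this vector within time $a$, and Lemma 5.3 sends it to zero in a further time $2\tau a$. The rank drops by at least one. After at most $2n-1$ rounds the accumulated derivative is zero. Continue with input $ad$ to the top of $I$.

Now decrease each $\kappa$ slightly, so that Lemma 5.1 applies and the accumulated derivative has norm less than $\eta$. Insert the short arcs of that lemma, delaying the rest of the input accordingly. As their durations tend to zero, the other pieces remain rising and their passage derivatives converge.

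We obtain a rising arc through $I$ whose passage derivative has norm less than $2\eta$. The reflex that it defines takes values in $\mathcal K$, and is within $\eta$ of $ad$ outside a set of levels of arbitrarily small measure. Let $\eta\to0$. $\blacksquare$

## VI. Stable limit cycles with the fewest controller states

### A. Closing the orbit

*Proof of Theorem 1.* We return from $x_C$ to $x_A$ using only the levels $|y|\le\omega$, where $\omega>0$ is small.

*Step 1: the drift.* Let $\theta_C=(x_C,d/\varphi(r_C))$ and $\theta_A=(x_A,d/(2c))$, so that $h(\theta_C)=1$ and $h(\theta_A)=-1$. There is a smooth curve $X:[0,\sigma/2]\to N$ such that $(X,X')$ runs from $\theta_C$ to $\theta_A$ and $(s\circ X)''<0$.

To see this, work in the chart of Section IV-A. The coordinate $S$ must have end slopes $1$ and $-1$, and end values in $[0,\sigma/4]$. Its mean slope lies in $[-1/2,1/2]$, so it can be chosen with negative second derivative. It then stays in $[0,3\sigma/4]$. The other coordinates can be any smooth curve in the ball with the required end data.

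Take small closed balls $D_C\subset\{h=1\}$ and $D_A\subset\{h=-1\}$ about $\theta_C$ and $\theta_A$. Adding a cubic polynomial to $X$ realizes any end data $(\theta,\theta')\in D_C\times D_A$, while keeping $X$ in $N$ and $(s\circ X)''$ uniformly negative.

The motion $x(t)=X(\omega t)$ is then a falling arc from level $\omega$ to level $-\omega$, with speed and force $O(\omega)$. It defines a *drift law* on $[-\omega,\omega]$ that depends continuously on $(\theta,\theta')$. In the notation $[\xi]=(x,z/\omega)$, it runs from $[\xi]=\theta$ to $[\xi]=\theta'$.

*Step 2: periodicity.* Let $k$ equal $k_j$ on $I$, the drift law on $[-\omega,\omega]$, and $k_0$ elsewhere.

Follow the solution backward from $\xi_B$. It retraces Phase 2 exactly. By (10) and Remark 2.2, it then follows an arc that converges to Phase 1 as $j\to\infty$. It reaches level $-\omega$ at a state $\xi'$ that does not depend on the drift law. On Phase 1 itself, the state at this level has $[\xi]=(x,-d/\varphi(r))$, which tends to $\theta_A$ as $\omega\to0$. So, for small $\omega$ and then large $j$, we may set $\theta'=[\xi']\in D_A$.

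Now follow the solution forward from $\xi_B$. It rises through $I$ and through $[-\omega,\omega]$, and returns to level $\omega$ at a state $\xi''(\theta)$. We locate this state by three comparisons.

- If $k_j$ is replaced by $ad$ and the drift law by zero, the motion stays on the line. Then $[\xi'']=(x,d/\varphi(r))\to\theta_C$ as $\omega\to0$.
- Restoring the drift law changes the right side of (4) by $O(\omega)$ on an interval of length $2\omega$, because $\Phi$ there is close to $\varphi'(0)v^2>0$. Both ends of Phase 4 are transversal crossings, so $\xi''$ changes by $O(\omega^2)$ and $[\xi'']$ by $O(\omega)$.
- For fixed $\omega$, restoring $k_j$ changes $[\xi'']$ by $o(1)$ as $j\to\infty$, by Proposition 5.4.

These estimates are uniform in $(\theta,\theta')$. Fix $\omega$ small. For all large $j$, the map $\theta\mapsto[\xi''(\theta)]$ sends $D_C$ continuously into itself, so Brouwer's theorem gives a fixed point. The corresponding drift joins $\xi''$ to $\xi'$ and completes a periodic orbit in $N\times\{|z|<3a\}$.

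*Step 3: stability.* Consider the return map to $\{h=-ca\}$ at $\xi_B$. Its derivative is the product of the derivative of the rising passage through $I$, which tends to zero, and the derivatives of the remaining pieces.

The latter are bounded independently of $j$. For the falling passage through $I$, this follows from (10) and Remark 2.2. For both passages through $[-\omega,\omega]$, the durations and the coefficients of (5) are uniformly bounded, since $\omega$ is fixed. The other pieces have constant force and uniformly transversal ends.

The periods $T$ are bounded too. We can thus fix $j$ so that the derivative of the return map has norm less than $e^{-\rho T}$.

*Step 4: smoothing.* Convolve $k$ with a narrow nonnegative mollifier, which preserves $\sup|k|<\varepsilon$. The orbit crosses each discontinuity of $k$ with the same strict sign of $\dot y$ on both sides. All turning points of $y$ lie at levels where $k$ is locally constant and so is unchanged.

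Since $\Phi$ is affine in $u$, averaging nearby values of $k$ keeps $\Phi$ bounded away from zero on the rising and falling parts. By Remark 2.2, the return maps converge in $C^1$ and the return times converge uniformly. The fixed point and the strict bound on its multipliers therefore persist. $\blacksquare$

### B. The least controller order

Say that *$m$ states suffice* at a target $x_*$ if, for every $\varepsilon>0$, some smooth controller
$$\dot q=g(q,y),\qquad u=k(q,y),\qquad q\in\mathbb R^m,$$
produces an exponentially stable periodic orbit on which $|x-x_*|$, $|z|$ and $|u|$ are less than $\varepsilon$. Such a controller has no clock and no velocity sensor.

**Theorem 2.** *Let $s$ be real-analytic on $\mathbb R^n$, and let $x_*\in\mathbb R^n$.*

1. *If $s$ is degenerate, no number of states suffices. Adding a clock and a velocity sensor does not help.*
2. *If $s$ is nondegenerate and $n\ge2$, zero states suffice, with any prescribed lower bound on the rate.*
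3. *If $s$ is nondegenerate and $n=1$, the least number of states that suffices is one.*

*Proof.* Part 1 is Proposition 3.1(1).

For part 2, analyticity gives (A2). By Theorem 1, it is enough to show that (A1) holds on a dense set. If it does not, there is a ball on which $\gamma\ne0$ and $H$ vanishes as a quadratic form on $\gamma^\perp$. The level sets there have zero second fundamental form, so they are locally hyperplanes. By analyticity, $s$ is constant on each of these entire hyperplanes. Hyperplanes carrying different values cannot meet, so all are parallel. Since $n\ge2$, some $v\ne0$ is then orthogonal to $\gamma$ throughout the ball, contrary to (A2).

For part 3, Proposition 3.1(2) rules out zero states. To construct a controller with one state, choose $x_0$ near $x_*$ with $\gamma(x_0)\gamma'(x_0)\ne0$. With a new small amplitude $a$, put
$$\chi(x)=\frac{\gamma(x)}{\gamma(x_0)},\qquad \bar y=\frac{y}{a\gamma(x_0)},\qquad E=\bar y^2+q^2-1,$$
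and use
$$u=a(\bar y+q-\bar yE),\qquad \dot q=-\bar y+b\,\bar y^2E.$$
In the variable $\bar z=z/a$, we have $\bar y=\chi\bar z$ and
$$\dot x=a\bar z,\qquad \dot{\bar z}=-\bar z+\bar y+q-\bar yE.$$

At $a=0$ the position is frozen. For $x=x_0$ we get $\dot E=-2\bar y^2(1-bq)E$, so the unit circle is a cycle with multiplier $e^{-2\pi}$. It persists smoothly for nearby $x$. Write $\langle\cdot\rangle$ for the time average over this cycle. Averaging $\dot q$ gives
$$\langle\bar z\rangle=b\langle\bar y^2E\rangle/\chi,$$
which vanishes at $x_0$. For $b=0$,
$$\tfrac12\tfrac d{dt}(\bar y^2+\chi q^2)=\bar y^2(\chi-1-\chi E).$$
In that case $\langle\bar y^2E\rangle=(1-1/\chi)\langle\bar y^2\rangle$, whose derivative at $x_0$ is $\chi'(x_0)/2$. Fix a small $b$ with $b\chi'(x_0)<0$. Then $\Lambda:=\partial_x\langle\bar z\rangle(x_0)<0$.

We finish with the averaging argument of Pontryagin and Rodygin [11]. The return map to $q=0$ near $(x,\bar z)=(x_0,1)$ has the form $(x,\bar z)\mapsto(x+aP,Q)$, with $P,Q$ smooth in $(x,\bar z,a)$. Solve $Q=\bar z$ for $\bar z$ by the implicit function theorem. At $a=0$, the resulting $P$ is the period times $\langle\bar z\rangle$, so it has a simple zero at $x_0$. This zero persists for small $a>0$ and gives a periodic orbit with multipliers $e^{-2\pi}+O(a)$ and $1+2\pi\Lambda a+O(a^2)$. On this orbit, $x-x_0$, $z$ and $u$ are $O(a)$. $\blacksquare$

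For quadratic scenes, the cycle can be shrunk at a fixed rate, with the best possible growth of the gain.

**Corollary 6.1.** Let $n\ge2$ and $s=\frac12x^\top Hx$, with $H$ symmetric and invertible. For each $\rho>0$ there are a smooth reflex $k$ and a constant $K$ with the following property. For every $a>0$, the law $u=a\,k(y/a^2)$ has Lipschitz constant $K/a$ and produces a cycle of rate at least $\rho$ on which $|x|,|z|,|u|<a$. Conversely, every Lipschitz reflex with a periodic orbit in $|x|<a$ has Lipschitz constant at least $1/(a\|H\|)$.

*Proof.* Take $k$ from Theorem 2(2) with $x_*=0$ and $\varepsilon=1$. By construction $k'$ has compact support, so $k$ is Lipschitz. The scaling $\xi\mapsto a\xi$ conjugates the two closed loops. The converse is Proposition 3.1(4). $\blacksquare$

## VII. Discussion

For real-analytic scenes on $\mathbb R^n$ with $n\ge2$, a clock, a velocity sensor and internal memory do not enlarge the class of scenes in which a small limit cycle can be stabilized. The one-dimensional model of [5], [6] is exceptional because the mass must retrace its path. A second dimension lets it leave along a tangent to a level set and return by another route. The achievable rates also differ. The linearization in [5] has period $\pi$ and multipliers with product $e^{-\pi}$, so its rate is at most $1/2$. Theorem 1 has no such ceiling, even under a bound on the force.

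The closest memoryless law that we know of is due to Matveev, Teimoori and Savkin [12]. They steer a planar, constant-speed unicycle toward the extremum of a field by switching on the time derivative of the field reading. Their result allows unknown fields and is not implied by ours. A unicycle, however, circles under a constant nonzero input, so the vehicle supplies its own oscillator. System (1) has no periodic motion under any constant input. Here a single scalar nonlinearity creates the oscillation and contracts all $2n-1$ transverse directions.

Theorem 1 is an existence result obtained by successive limits. It gives no useful estimate of the basin of attraction, the period, or the slope of $k$, and a large asymptotic rate may come with large transients. The cycle does survive sufficiently small $C^1$ changes of $k$ and $C^2$ changes of $s$. We do not claim that animals use this law. The result shows that a stable sensing rhythm is not, by itself, evidence of an internal pattern generator or state estimator. How large a basin a reflex can achieve with a given slope remains open.

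## References

[1] D. Biswas, L. A. Arend, S. A. Stamper, B. P. Vágvölgyi, E. S. Fortune, and N. J. Cowan, "Closed-loop control of active sensing movements regulates sensory slip," *Curr. Biol.*, vol. 28, pp. 4029–4036, 2018.

[2] A. Lamperski, D. Biswas, E. S. Fortune, J. Guckenheimer, K. Hoffman, and N. J. Cowan, "Active sensing subserves task-level control," arXiv:2605.22988, 2026.

[3] A. Kunapareddy and N. J. Cowan, "Recovering observability via active sensing," in *Proc. American Control Conference*, pp. 2821–2826, 2018.

[4] E. D. Sontag, D. Biswas, and N. J. Cowan, "An observability result related to active sensing," arXiv:2210.03848, 2022.

[5] D. Biswas, E. D. Sontag, and N. J. Cowan, "An exact active sensing strategy for a class of bio-inspired systems," arXiv:2411.06612, 2024.

[6] M. Mordad, K. Behzad, D. Biswas, N. J. Cowan, and M. Siami, "Bio-inspired event-based visual servoing for ground robots," arXiv:2603.23672, 2026.

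[7] J. W. Grizzle, G. Abba, and F. Plestan, "Asymptotically stable walking for biped robots: Analysis via systems with impulse effects," *IEEE Trans. Automat. Control*, vol. 46, pp. 51–64, 2001.

[8] J. K. Hale, *Asymptotic Behavior of Dissipative Systems*. American Mathematical Society, 1988.

[9] A. B. Nordmark, "Non-periodic motion caused by grazing incidence in an impact oscillator," *J. Sound Vib.*, vol. 145, pp. 279–297, 1991.

[10] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Systems*, vol. 17, pp. 38–56, 2005.

[11] L. S. Pontryagin and L. V. Rodygin, "Periodic solution of a system of ordinary differential equations with a small parameter in the terms containing derivatives," *Dokl. Akad. Nauk SSSR*, vol. 132, pp. 537–540, 1960.

[12] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Navigation of a unicycle-like mobile robot for environmental extremum seeking," *Automatica*, vol. 47, pp. 85–91, 2011.
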